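# The Round Complexity of Parallel Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Jacobi decoding samples from an autoregressive model by revising all tokens of a draft in parallel until none changes. Its standard guarantee is one round per token, which is no better than sequential generation. This article determines how many rounds are needed. For every fixed softmax transformer with full, sliding-window or ALiBi attention, at every positive temperature, Jacobi decoding returns an exact sample of length $n$ after $O(\log n)$ rounds with high probability. No black-box sampler with polynomially many queries improves on this order, already for two-layer networks. Greedy decoding of the same networks requires $\Omega(n/\log n)$ rounds. More generally, if each token has a polynomially small influence on later logits and these influences sum to $S$, the optimal number of rounds is of order $1+S+\log n/\log(2+\log n/S)$, and Jacobi decoding attains it. The upper bounds rest on a comparison with the longest path in a random graph with independent edges.

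## 1. Introduction

### 1.1 Jacobi Decoding in Brief

A transformer scores all prefixes of a given sequence in one forward pass. Generating that sequence takes one pass per token, because each token waits for its predecessors.

Jacobi decoding treats generation as a fixed-point problem (Wiggers & Hoogeboom, 2020; Song et al., 2021; Santilli et al., 2023). We draw all sampling noise in advance and start from an arbitrary draft. In each round, every token is recomputed from the previous draft and its own noise. The only fixed point is the sequence that ordinary sampling would produce with the same noise.

### 1.2 Empirical Findings

Experience with the method is mixed. Wiggers & Hoogeboom (2020) sampled from image models with a small fraction of the usual number of passes. For greedy decoding of language models, the plain iteration typically gains about one token per pass (Kou et al., 2024). Recent systems therefore combine it with trained drafters or spatial structure (Wang et al., 2026; Feng et al., 2026; Liao et al., 2026).

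The guarantee quoted in this literature is still that $k$ rounds fix the first $k$ tokens (see, e.g., Wang et al., 2026, Section 3.3). Two questions remain. Can a transformer provably be sampled in far fewer rounds than it has tokens? And could another algorithm be substantially faster than the Jacobi iteration?

### 1.3 Summary

We answer both questions for fixed networks and growing sequence length.

- **Theoretical framework** (Section 2): We define the iteration, the influence of one token on another, and the competing samplers.
- **Why Jacobi decoding can be fast** (Section 3): Sampling noise protects each token by a random margin. The number of rounds is therefore dominated by the longest path in a percolation model. That path is short even when nearby tokens interact strongly.
- **When no sampler can be faster** (Section 4): For every profile of polynomially small influences, Jacobi decoding is minimax optimal up to a constant factor.
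- **Insights on specific models** (Section 5): Fixed transformers need $O(\log n)$ rounds, and this order is optimal. We also treat attention scores that grow with the context, and temperatures down to zero.

The constants for transformers depend on the weights and can be very large. Section 6 discusses this and other limitations. Proofs are collected in Appendix A.

### 1.4 Related Work

**Parallel sampling.** Anari et al. (2024) sample an arbitrary distribution in $\tilde O(n^{2/3})$ rounds, and Anari et al. (2025) improve this to $\tilde O(n^{1/2})$. Both need conditional marginals in an arbitrary order, which a left-to-right model does not supply. The gain of speculative decoding (Leviathan et al., 2023) is expressed through the accuracy of a separate draft model. To our knowledge, no sublinear round bound was known for exact sampling from a general causal transformer.

**Fixed-point methods.** The closest analysis is that of Liu & Yin (2022), who parallelize single-site Markov chains by iterating with shared randomness under a bound on Dobrushin influences. Corollary 3.3 is an autoregressive counterpart of their result. Theorem 3.4 goes further: each token may depend strongly on its immediate predecessors. Gonzalez et al. (2025) analyze parallel solvers for smooth state-space models through Lyapunov exponents.

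**Sensitivity of attention.** Hahn (2020) and Nagler (2023) bound the effect of one input on a softmax attention network by $O(1/n)$. Lemma 5.1 adapts their layerwise Lipschitz argument to causal networks with general positional kernels.

**Proof techniques.** The comparison in Theorem 3.2 is related to disagreement percolation (van den Berg & Maes, 1994) and to the equivalence of threshold and cascade models (Kempe et al., 2003). The proof of Theorem 3.4 uses a finite-window criterion in the style of Hammersley (1957) and Duminil-Copin & Tassion (2016). Our lower bounds release a hidden random object in stages, an idea from parallel optimization (Nemirovski, 1994; Balkanski & Singer, 2018).

## 2. Theoretical Framework

### 2.1 Autoregressive Model

Let $\mathcal V$ be a finite vocabulary with at least two elements. A fixed prompt occupies positions $1,\dots,m$, with $1\le m<n$. All sequences below start with this prompt.

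For $m<t\le n$, the model supplies finite logits $f_t(v\mid x_{<t})$, $v\in\mathcal V$. With independent standard Gumbel variables $G_t(v)$, define
$$X_t=\arg\max_{v}\{f_t(v\mid X_{<t})+\tau G_t(v)\}.\tag{1}$$
For temperature $\tau>0$, the conditional law of $X_t$ is proportional to $\exp(f_t/\tau)$. The case $\tau=0$ is greedy decoding. We assume $\tau>0$ except in Section 5.4.

### 2.2 Jacobi Decoding

Given a draft $X^{(0)}$, update all generated positions simultaneously:
$$X_t^{(k)}=\arg\max_v\{f_t(v\mid X^{(k-1)}_{<t})+\tau G_t(v)\}.$$
Let $R$ be the smallest $k$ such that $X^{(k)}=X$ for **every** initial draft. Induction on the position shows that $R\le n-m$ and that $X$ is the unique fixed point. Stopping when two successive drafts agree thus gives an exact sample after at most $R+1$ rounds.

### 2.3 Influences and Parallel Samplers

Write $\operatorname{osc}(u)=\max_v u_v-\min_v u_v$. For $m<s<t$, the *influence* $A_{ts}$ is the largest value of $\operatorname{osc}\{f_t(\cdot\mid x)-f_t(\cdot\mid x')\}$ over prefixes that differ only at position $s$. By the triangle inequality, any two prefixes satisfy
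$$\operatorname{osc}\{f_t(\cdot\mid x)-f_t(\cdot\mid x')\}\le\sum_{m<s<t}A_{ts}\mathbf 1\{x_s\ne x_s'\}.\tag{2}$$

A *parallel sampler* with $k$ rounds and width $Q$ submits up to $Q$ arbitrary prefixes per round and receives their exact logits. It may use unlimited computation and randomness, but has no other access to the model. It is *accurate* for a family of models if, for each member, its output is within total variation distance $1/2$ of the law of $X$. Jacobi decoding has width at most $n$.

## 3. Why Jacobi Decoding can be Fast

### 3.1 Margins and Percolation

Let $\Gamma_t$ be the gap between the largest and second largest entries of $f_t(\cdot\mid X_{<t})/\tau+G_t$. Whatever the logits are, this margin dominates an exponential variable.

**Lemma 3.1.** *For all $u\ge0$, we have $\mathbb P(\Gamma_t>u\mid G_{<t})\ge e^{-u}$.*

Errors in the draft change token $t$ only if their combined influence overcomes its margin. This allows us to replace the model by a simpler object. The *influence graph* has vertices $m+1,\dots,n$ and contains each edge $s\to t$, $s<t$, independently with probability $1-\exp(-A_{ts}/\tau)$.

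**Theorem 3.2.** *Let $\Lambda$ be the largest number of vertices on a directed path of the influence graph. Then $\mathbb P(R>k)\le\mathbb P(\Lambda>k)$ for all $k$.*

### 3.2 Weak Influences

Suppose that
$$A_{ts}/\tau\le\delta_s\quad\text{for all }m<s<t\le n.\tag{3}$$
Assuming that some $\delta_s$ is positive, set
$$S=\sum_{m<s<n}\delta_s,\qquad \Psi=S+\frac{\log n}{\log(2+\log n/S)}.$$

**Corollary 3.3.** *Under (3), $\mathbb P(R>k)\le nS^k/k!$. In particular, $R\le\lceil4\Psi\rceil$ with probability at least $1-1/n$.*

No contraction is required: the total influence on a token may be much larger than one.

### 3.3 Strong Local Influences

In a language model, the last few tokens have an influence of constant order. Then $S$ is of order $n$, and Corollary 3.3 says nothing. The next result permits a local component of arbitrary strength.

**Theorem 3.4.** *Let $a_1,a_2,\ldots\ge0$ satisfy $\sum_r ra_r<\infty$. There is an integer $w\ge1$, depending only on this sequence, with the following property. Suppose that*
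$$A_{ts}/\tau\le a_{t-s}+b_{ts}$$
*with $b_{ts}\ge0$, and that weights $1\le V_1\le\dots\le V_n$ satisfy*
$$\sum_{m<s<t}b_{ts}V_s\le\frac{V_t}{4w}\quad\text{for all }m<t\le n.\tag{4}$$
*Then $\mathbb P(R>wk)\le nV_n2^{-k}$ for all integers $k\ge1$.*

The local edges break into finite clusters, because a positive fraction of positions is crossed by none of them. Condition (4) limits how often the other edges can link these clusters into a long path.

## 4. When No Sampler can be Faster

One might hope to improve on Corollary 3.3 with trees of drafts, rejection steps, or extrapolation between rounds. In the worst case, none of these gains more than a constant factor.

**Theorem 4.1.** *Fix $\eta\in(0,1]$ and let $n\ge n_0(\eta)$. Let $\delta$ be any nonzero profile with $0\le\delta_s\le n^{-\eta}$, and let $Q\le\exp(n^{\eta/2})$. Every sampler of width $Q$ that is accurate for all binary models satisfying (3) needs at least*
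$$\frac{\eta}{120}\Psi-1$$
*rounds.*

At least one round is always needed, so the minimax round complexity is of order $1+\Psi$. Jacobi decoding attains it without knowing $\delta$. The lower bound allows approximate samplers of far greater width.

For fixed $c>0$, we obtain the following orders.

| Prompt length | Profile $\delta_s$ | Optimal number of rounds |
|---|---|---|
| fixed | $cs^{-\alpha}$, $0<\alpha<1$ | $\Theta(n^{1-\alpha})$ |
| fixed | $c/s$ | $\Theta(\log n)$ |
| $\lfloor n/2\rfloor$ | $c/s$ | $\Theta(\log n/\log\log n)$ |

For the first two lower bounds, replace $\delta_s$ by zero when $s<\sqrt n$. This preserves the order of $S$ and makes Theorem 4.1 applicable.

## 5. Insights on Specific Models

### 5.1 Bigram Model

Take $\mathcal V=\{-1,1\}$, $m=1$ and $f_{t+1}(v\mid x)=Kvx_t/2$ with $K>0$. At each position, independently with probability $p=\tanh\{K/(2\tau)\}$, the noise is so small that the update copies the preceding token, whatever its value.

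Starting from the draft that is wrong everywhere, errors survive as long as a run of copying positions lasts. The longest run has length $(1+o_p(1))\log n/\log(1/p)$. The convergence time is therefore logarithmic, but its constant is of order at least $e^{K/\tau}$ at low temperature. A large constant in Theorem 3.4 cannot be avoided.

### 5.2 Transformer Networks

The input at position $t$ is a token embedding plus a positional embedding, where the latter is bounded uniformly in $t$. Each of $D$ layers maps states $(z_t)$ to new states $(z_t^+)$ by
$$\alpha^{h}_{ts}=\frac{\pi^h_{ts}\exp\{q^h_{ts}(z_t,z_s)\}}{\sum_{u\le t}\pi^h_{tu}\exp\{q^h_{tu}(z_t,z_u)\}},\qquad o^h_t=\sum_{s\le t}\alpha^h_{ts}v^h(z_s),\qquad z_t^+=g(z_t,o^1_t,\dots,o^H_t).$$
The logits $f_{t+1}$ are a function $\psi$ of the last state at position $t$.

The maps $q^h_{ts},v^h,g$ may differ between layers. We assume that they and $\psi$ are bounded and Lipschitz on bounded sets, uniformly in $t,s$. This covers dot-product scores with rotary embeddings, residual connections, the usual feed-forward blocks, and normalization layers with a positive stabilizing constant.

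The row-stochastic matrix $\pi^h$ encodes the mask and positional bias. We call a head

- *local* if $\pi^h_{ts}\le\rho_{t-s}$ for a sequence with $\sum_{r\ge0}(1+r)\rho_r<\infty$;
- *diffuse* if $\pi^h_{ts}\le Ct^{p-1}(t-s)^{-p}$ for all $s<t$, for some $C<\infty$ and $p\in[0,1)$.

Full causal attention has $\pi_{ts}^h=1/t$ and is diffuse. Sliding windows and ALiBi (Press et al., 2022) are local. A bias $-p\log(1+t-s)$ is diffuse for $0\le p<1$ and local for $p>2$.

**Lemma 5.1.** *Let $\Pi$ be the identity matrix plus the sum of all matrices $\pi^h$ in the network. Then $A_{t+1,s}\le C(\Pi^D)_{ts}$, with $C$ depending only on the network.*

Depth changes the influence pattern. Two full-attention layers, for instance, contribute $t^{-1}\sum_{u=s}^tu^{-1}$, which is larger for early tokens. Condition (4) behaves well under such products, so depth does not affect the power of the logarithm below.

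**Theorem 5.2.** *Fix $\tau>0$ and a transformer whose heads are each local or diffuse. There is a constant $C$ such that, for every prompt, every $n$ and every $\beta\in(0,1)$,*
$$R\le C\log(n/\beta)$$
*with probability at least $1-\beta$.*

The weights need not be small, and nothing is assumed about the training data. Each round is one ordinary forward pass.

### 5.3 Length-Scaled Attention

To keep attention concentrated in long contexts, scores are sometimes multiplied by a logarithm of the length (Chiang & Cholak, 2022).

**Theorem 5.3.** *Suppose each head is either a fixed sliding window or a full-attention head with scores multiplied by $\sigma\log t$. Let the unscaled scores lie in an interval of length $B$, and assume $\kappa=\sigma B\in(0,1)$. Then, with probability at least $1-\beta$,*
$$R\le C\{n^\kappa(\log n)^D+\log(1/\beta)\},$$
*where $C$ depends only on the network and $\tau$.*

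The attention weights can now be as large as $t^{\kappa-1}$. The exponent $\kappa$ does not accumulate over layers.

### 5.4 A Hard Transformer and the Role of Temperature

Let $\mathcal V=\{-1,1\}$ and let the prompt be $x_1=1$. Given a *key* $c\in\{-1,1\}^n$ with $c_1=1$ and thresholds $\theta_t\in[-2,1]$, define
$$r_t(x)=\frac1t\sum_{s\le t}c_sx_s,\qquad f_{t+1}(v\mid x)=8v\,c_{t+1}\{r_t(x)-\theta_t\}_+.\tag{5}$$

This is a two-layer ReLU transformer of constant width. Position $t$ carries the embedding $(c_t,c_{t+1},\theta_t)$. The first feed-forward block computes $c_tx_t=|c_t+x_t|-1$, and a uniform attention head averages these products. The second block uses the identity
$$c\,u_+=\{u+4(c-1)\}_+-\{u-4(c+1)\}_+,\qquad c=\pm1,\ |u|\le3.$$
Only the bounded positional embeddings vary within the family. All other weights are absolute constants.

**Theorem 5.4.** *Let $0\le\tau\le1$. If a sampler with $k$ rounds and width $Q$ is accurate for all networks (5), then*
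$$k+1\ge\max\left\{\log_4\frac{n}{\lceil128\log(8nQ)\rceil},\ \frac{n-1}{(10+n\tau)\log(8nQ)}\right\}.$$

For polynomial $Q$, the first term shows that the order in Theorem 5.2 is optimal. The second gives $\Omega(n/\log n)$ rounds for greedy decoding.

These networks satisfy (3) with $\delta_s=32/(\tau s)$, so Jacobi decoding needs $O(\tau^{-1}\log n)$ rounds. Their round complexity is therefore $\min\{n,1/\tau\}$ up to logarithmic factors, over the whole range $0\le\tau\le1$.

## 6. Discussion

At positive temperature, a fixed transformer has only logarithmically long chains of decisions that must be made in order. Two mechanisms are responsible. Noise interrupts local dependence, and diffuse attention gives the most recent part of a long context little weight. Greedy decoding has no random margin, so even a tiny influence can force sequential work.

The transformer bounds concern growth in $n$ at fixed weights, in exact arithmetic. They do not predict a speed-up for a particular language model at current context lengths. They also do not cover top-$k$ or nucleus truncation, hard expert routing, or power-law biases with exponent in $[1,2]$.

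The lower bounds count queries. They do not restrict an algorithm that reads the weights, or a drafter trained on the target beforehand. Theorem 5.4 stores its key in absolute positional embeddings, and we do not know whether it has an analogue with rotary embeddings alone.

## A. Proofs

### A.1 Proof of Lemma 3.1

Condition on $G_{<t}$, and let $p_v$ be the resulting probability that $X_t=v$. Token $v$ wins by more than $u$ exactly when it still wins after its scaled logit is lowered by $u$. By the Gumbel-max formula, this has probability
$$\frac{p_ve^{-u}}{p_ve^{-u}+1-p_v}\ge p_ve^{-u}.$$
These events are disjoint, so summing over $v$ proves the claim. In particular, $\Gamma_t>0$ almost surely. ∎

### A.2 Proof of Theorem 3.2

For $t>m$, define recursively
$$d_t=\min\Big\{k\ge1:\ \tau^{-1}\sum_{m<s<t}A_{ts}\mathbf 1\{d_s\ge k\}<\Gamma_t\Big\}.$$
We claim that $X_t^{(k)}=X_t$ for all $k\ge d_t$ and every initial draft. Assume this for all earlier positions. Then $X^{(k-1)}_s\ne X_s$ is possible only if $d_s\ge k$. For $k\ge d_t$, inequality (2) shows that the scaled logits at $t$ are perturbed by a vector of oscillation less than $\Gamma_t$. The winner is unchanged, which proves the claim. Hence $R\le\max_td_t$.

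Set
$$F_t(k\mid d)=\exp\Big(-\tau^{-1}\sum_{m<s<t}A_{ts}\mathbf 1\{d_s\ge k\}\Big).$$
The variables $d_{<t}$ are functions of $G_{<t}$. Lemma 3.1 therefore gives
$$\mathbb P(d_t\le k\mid d_{<t})\ge F_t(k\mid d_{<t}).$$

Now let $d_t'$ be the number of vertices on the longest path of the influence graph ending at $t$. We have $d_t'\le k$ exactly when no edge enters $t$ from a vertex with $d_s'\ge k$. The edges entering $t$ are independent of $d'_{<t}$, so
$$\mathbb P(d'_t\le k\mid d'_{<t})=F_t(k\mid d'_{<t}).$$

The function $F_t(k\mid\cdot)$ is nonincreasing in each coordinate. Generate both sequences from their conditional quantile functions, using the same independent uniform variables. By induction, $d_t\le d_t'$ for all $t$ in this coupling. Since $\Lambda=\max_td_t'$, the theorem follows. ∎

### A.3 Proof of Corollary 3.3

A path $s_1<\dots<s_k<t$ is present with probability at most $\delta_{s_1}\cdots\delta_{s_k}$. Summing over paths and using Theorem 3.2,
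$$\mathbb P(R>k)\le nS^k/k!\le n(eS/k)^k.$$
Let $u=\log n/S$. Since $\log y\le\sqrt y$,
$$\frac\Psi S\ge1+\frac{u}{\sqrt{2+u}}\ge\sqrt{\frac{2+u}{2}}.$$
For $k\ge4\Psi$, we get $k/(eS)\ge\sqrt{2+u}$ and $k\ge4\log n/\log(2+u)$. Thus $(eS/k)^k\le n^{-2}$. ∎

### A.4 Proof of Theorem 3.4

The influence graph can be coupled to lie inside the union of two independent graphs. The first has *local* edges with probabilities $1-e^{-a_{t-s}}$. The second has *weak* edges with probabilities $1-e^{-b_{ts}}$.

**Choice of $w$.** Extend the local graph to $\mathbb Z$. Let $p_j$ be the probability of a local path from $0$ to $j$, with $p_0=1$. Call $i$ a cut if there is no local edge $s\to t$ with $s\le i<t$. This has probability $\exp(-\sum_rra_r)>0$.

The indicators of cuts are a shift-equivariant function of an iid sequence, so they are ergodic. Almost surely there is a cut to the right of $0$, and therefore $p_j\to0$. The tails $\bar a_i=\sum_{r\ge i}a_r$ are summable. By dominated convergence, we can choose $w$ such that
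$$\sum_{j=0}^{w-1}p_j\,\bar a_{w-j}\le\frac14.\tag{6}$$

**Decomposition of a path.** Consider a path with more than $wk$ vertices, and let $u_0$ be its last vertex. From $u_i$, follow the path backwards for as long as it uses local edges and stays in $(u_i-w,u_i]$. Call the vertex reached $y_i$, and its predecessor on the path $u_{i+1}$. The edge $u_{i+1}\to y_i$ is either weak, or local with $u_{i+1}\le u_i-w$. Each segment has at most $w$ vertices, so $u_0,\dots,u_k$ all exist.

Fix the values of all $u_i$ and $y_i$. The existence of a local path from $y_i$ to $u_i$ depends on edges ending in $(y_i,u_i]$. The connecting edge ends at $y_i$. Because $u_{i+1}<y_i$, all these events concern disjoint sets of edges and are independent. A union bound gives
$$\mathbb P(\Lambda>wk)\le\sum_{u_0>\dots>u_k}\ \prod_{i=0}^{k-1}K(u_i,u_{i+1}),$$
where all indices are generated positions and
$$K(u,u')=\sum_{j=0}^{w-1}p_j\mathbf 1\{u'<u-j\}\big(a_{u-j-u'}\mathbf 1\{u'\le u-w\}+b_{u-j,u'}\big).$$

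**Weighted contraction.** By monotonicity of $V$, together with (4) and (6),
$$\sum_{u'}K(u,u')V_{u'}\le V_u\sum_{j=0}^{w-1}p_j\bar a_{w-j}+w\frac{V_u}{4w}\le\frac{V_u}2.$$
Insert the factor $V_{u_k}\ge1$ into the union bound and sum successively over $u_k,\dots,u_1$. The result is at most $2^{-k}\sum_{u_0}V_{u_0}\le nV_n2^{-k}$. Theorem 3.2 completes the proof. ∎

### A.5 Proof of Theorem 4.1

All our lower bounds use the following lemma. Throughout, $\xi=1/(8nQ)$.

**Lemma A.1.** *Let $k<n$. Consider models indexed by a random key $c$, and increasing $\sigma$-fields $\mathcal F_0,\dots,\mathcal F_k$ generated by parts of $c$. Assume:*

1. *For each $i\in\{1,\dots,k\}$, the queries are divided into two fixed classes. Answers in the first class are $\mathcal F_i$-measurable. Each query in the second has a nonzero answer with conditional probability at most $\xi$, given $\mathcal F_{i-1}$.*
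2. *For every key, a set $\mathcal G(c)$ has probability at least $7/8$ under the model.*
3. *Every fixed sequence $x$ satisfies $\mathbb P\{x\in\mathcal G(c)\mid\mathcal F_k\}\le\xi$.*

*Then no sampler with $k$ rounds and width $Q$ is accurate for all keys.*

*Proof.* Fix the sampler's own randomness. Simulate it with an oracle that, in round $i$, answers the first class truthfully and returns zero on the second. By induction, the simulated queries in round $i$ are $\mathcal F_{i-1}$-measurable, and the simulated output is $\mathcal F_k$-measurable.

The simulation agrees with the real run unless one of its zero answers is wrong. This has probability at most $kQ\xi$. Hence the real output lies in $\mathcal G(c)$ with probability at most $(kQ+1)\xi\le1/8$. After averaging over the sampler's randomness, this bound holds for at least one key. For that key, the total variation error is at least $3/4$. ∎

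By rescaling the logits, we may take $\tau=1$. For an integer $J\ge1$, put $\mu=S/(2J)$ and $\gamma=\min\{1,\mu/16\}$. We first show that at least $J$ rounds are needed whenever
$$\mu\gamma^{2J}\ge n^{-\eta/4}.\tag{7}$$

**The model.** Condition (7) implies $\mu\ge\max_s\delta_s$. Going from left to right, we can therefore form $J$ consecutive blocks $I_1,\dots,I_J$ whose $\delta$-masses lie in $[\mu,2\mu]$. Choose $0\le\omega_s\le\delta_s$ with $\sum_{s\in I_i}\omega_s=\mu$ for every $i$. Let the key consist of independent uniform signs $c_s$, and define
$$Y_i(x)=\sum_{s\in I_i}\omega_sc_sx_s,\qquad\varepsilon_i=\gamma^{i-1},\qquad\theta_i=\mu\varepsilon_i/8.$$
For $t\in I_i$, set $f_t(v\mid x)=vc_th_i(x)/2$, where
$$h_1=1,\qquad h_{i+1}(x)=\min\big\{\varepsilon_{i+1},\ \{Y_i(x)-\theta_i\}_+/2\big\}.$$
Outside the blocks, the logits are zero. Changing $x_s$ with $s\in I_i$ changes $h_{i+1}$ by at most $\omega_s$ and affects no other block. Thus (3) holds.

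**Concentration.** We have $\sum_{s\in I_i}\omega_s^2\le\mu n^{-\eta}$. Whenever the signs $c_sx_s$, $s\in I_i$, are independent, Hoeffding's inequality bounds each one-sided deviation of $Y_i$ from its mean by $\theta_i$ or more. Its probability is at most
$$\exp(-\mu\varepsilon_i^2n^\eta/128)\le\exp(-n^{3\eta/4}/128)\le\xi,\tag{8}$$
for $n\ge n_0(\eta)$.

**The model follows the key.** Fix $c$. If $h_i(X)=\varepsilon_i$, the signs $c_sX_s$ in block $I_i$ are conditionally independent with mean $\tanh(\varepsilon_i/2)\ge3\varepsilon_i/8$. The conditional mean of $Y_i(X)$ is then at least $3\theta_i$. By (8), $Y_i(X)\ge2\theta_i$ except with probability $\xi$. In that case $h_{i+1}(X)=\varepsilon_{i+1}$, since $\theta_i/2\ge\gamma\varepsilon_i$.

Consequently, $\mathcal G(c)=\{x:Y_J(x)\ge2\theta_J\}$ has model probability at least $1-J\xi\ge7/8$.

**The sampler cannot follow it.** Let $k<J$, and let $\mathcal F_i$ be generated by the key on $I_1,\dots,I_i$. In round $i$, the second class consists of queries for positions in $I_j$ with $j>i$. A nonzero answer requires $Y_{j-1}(x)>\theta_{j-1}$. Given $\mathcal F_{i-1}$, this sum has independent centered terms, so (8) applies. The same argument bounds $\mathbb P\{x\in\mathcal G(c)\mid\mathcal F_k\}$. Lemma A.1 shows that $k$ rounds do not suffice.

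**Choice of $J$.** If $J=\lfloor S/32\rfloor\ge1$, then $\mu\ge16$ and $\gamma=1$, so (7) holds. Next, let $u=\log n/S$ and suppose that
$$J=\left\lfloor\frac{\eta\log n}{60\log(2+u)}\right\rfloor\ge1.$$
Then $2J\le\log n$, so $\mu\ge1/u$ and $\gamma\ge\{16(2+u)\}^{-1}\ge(2+u)^{-5}$. It follows that
$$\mu\gamma^{2J}\ge\gamma^{3J}\ge(2+u)^{-15J}\ge n^{-\eta/4}.$$
Both choices are thus lower bounds on the number of rounds, trivially so when they vanish. The larger is at least $\eta\Psi/120-1$. ∎

### A.6 Proof of Lemma 5.1

Attention outputs are convex combinations of values. By induction over the layers, all states, values, scores and logits are therefore bounded uniformly over inputs and lengths.

Take two inputs, and let $\Delta_t$ be the distance between their states at position $t$ before a given layer. Fix a head and a position $t$. Write $q_u,q_u'$ and $v_u,v_u'$ for the two sets of scores and values. Interpolate both linearly with a parameter $\zeta\in[0,1]$. Let $\alpha_u^\zeta$ be the resulting attention weights and $o^\zeta=\sum_u\alpha_u^\zeta v_u^\zeta$. Then
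$$\frac{d}{d\zeta}o^\zeta=\sum_u\alpha_u^\zeta(v_u'-v_u)+\sum_u\alpha_u^\zeta(q_u'-q_u)(v_u^\zeta-o^\zeta).$$
Boundedness and the Lipschitz assumptions give
$$\Big\|\frac d{d\zeta}o^\zeta\Big\|\le C\Big(\Delta_t+\sum_{u\le t}\alpha_u^\zeta\Delta_u\Big).\tag{9}$$

The interpolated scores are bounded, so $\alpha_u^\zeta\le C\pi^h_{tu}$. Integrating (9) and applying $g$ yields $\Delta^+\le C\Pi\Delta$ coordinatewise. If the inputs differ only at $s$, the initial vector $\Delta$ is bounded and supported at $s$. Iterating over the $D$ layers and applying $\psi$ proves the lemma. ∎

### A.7 Proof of Theorem 5.2

The expression $t^{p-1}(t-s)^{-p}$ increases with $p$, so one exponent $p<1$ serves all diffuse heads. We can thus write $\Pi\le L+F$ entrywise, where
$$L_{ts}=\rho_{t-s}\mathbf 1\{s\le t\},\qquad F_{ts}=Ct^{p-1}(t-s)^{-p}\mathbf 1\{s<t\},$$
and $\sum_r(1+r)\rho_r<\infty$. All diagonal entries have been absorbed into $L$. Let $M=(L+F)^D-L^D$, which is entrywise nonnegative.

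By Lemma 5.1, the decomposition required in Theorem 3.4 holds with
$$a_r=C(\rho^{*D})_{r-1}/\tau,\qquad b_{t+1,s}=CM_{ts}/\tau.$$
The convolution $\rho^{*D}$ is summable and has a finite first moment. This fixes $w$, independently of $n$ and the prompt.

Take $V_t=t^\lambda$ with $\lambda>0$, and let $\bar\rho=\sum_r\rho_r$. Since $V$ is increasing, $LV\le\bar\rho V$. Moreover,
$$\frac{(FV)_t}{V_t}\le Ct^{p-1}\sum_{r\ge1}r^{-p}e^{-\lambda r/t}\le C\lambda^{p-1}\int_0^\infty y^{-p}e^{-y}\,dy=:\epsilon_\lambda.$$
Expanding $M$ into products of $L$ and $F$ gives
$$MV\le\{(\bar\rho+\epsilon_\lambda)^D-\bar\rho^D\}V.$$
As $\lambda\to\infty$, we have $\epsilon_\lambda\to0$. Hence (4) holds for a constant $\lambda$, and Theorem 3.4 yields $\mathbb P(R>wk)\le n^{1+\lambda}2^{-k}$. Take $k=\lceil\log_2(n^{1+\lambda}/\beta)\rceil$. ∎

### A.8 Proof of Theorem 5.3

States and logits remain uniformly bounded, since attention still forms convex combinations. In particular, $A_{ts}\le K$ for a constant $K$. In a scaled head, the interpolated weights are at most $t^{\kappa-1}$, and the constant in (9) grows by a factor $O(\log n)$.

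Let $W$ bound the window lengths. Define $L_{ts}=\mathbf 1\{0\le t-s\le W\}$, $F_{ts}=t^{\kappa-1}\mathbf 1\{s<t\}$ and $M=(L+F)^D-L^D$. The proof of Lemma 5.1 gives $A_{t+1,s}\le C(\log n)^D(L^D+M)_{ts}$. Since $(L^D)_{ts}=0$ for $t-s>DW$,
$$A_{t+1,s}\le K\mathbf 1\{t-s\le DW\}+C(\log n)^DM_{ts}.$$
The first term determines $a$ and $w$, independently of $n$.

For $\lambda\ge1$, take $V_t=\exp(\lambda\sum_{s<t}s^{\kappa-1})$. We have $\lambda s^{\kappa-1}V_s\le V_{s+1}-V_s$ and $t^{\kappa-1}\le s^{\kappa-1}$ for $s<t$. Telescoping gives $FV\le V/\lambda$. Together with $LV\le(W+1)V$, this implies
$$MV\le D(W+2)^{D-1}V/\lambda.$$
Thus (4) holds with $\lambda=C'(\log n)^D$ for a sufficiently large $C'$. Since $\log V_n\le\lambda n^\kappa/\kappa$, Theorem 3.4 proves the claim. ∎

### A.9 Proof of Theorem 5.4

Let $c_2,\dots,c_n$ be independent uniform signs. For $\tau>0$, the log-odds that $X_{t+1}=c_{t+1}$ are $16\{r_t(X)-\theta_t\}_+/\tau$. For $\tau=0$, the model follows the key whenever $r_t(X)>\theta_t$. We apply Lemma A.1 with two choices of thresholds.

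**First bound.** Let $N=\lceil128\log(8nQ)\rceil$ and suppose that $4^{k+1}N\le n$. Set $\theta_t=-2$ for $t<N$ and $\theta_t=1/2$ otherwise. Put $\mathcal G(c)=\{x:r_n(x)\ge3/4\}$.

If $t<N$ or $r_t(X)\ge3/4$, the next token misses the key with probability at most $e^{-4}<1/16$. Couple the model with independent Bernoulli$(1/16)$ variables $E_t$ so that, in these cases, a miss implies $E_{t+1}=1$. By Hoeffding's inequality, the event
$$\sum_{s\le t}E_s\le t/8\quad\text{for all }N\le t\le n$$
has probability at least $1-ne^{-N/128}\ge7/8$. On this event, induction gives $r_t(X)\ge3/4$ for all $t\ge N$. This verifies condition 2.

Let $\mathcal F_i$ be generated by the first $4^iN$ signs of the key. Prefixes of length $t<4^iN$ have $\mathcal F_i$-measurable answers. For a fixed prefix of length $t\ge4^iN$, the signs known to $\mathcal F_{i-1}$ contribute at most $1/4$ to $r_t(x)$. Hence
$$\mathbb P\{r_t(x)>1/2\mid\mathcal F_{i-1}\}\le e^{-t/32}\le\xi.$$
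This verifies condition 1. The same estimate with $t=n$ and $i=k+1$ verifies condition 3. An accurate sampler must therefore have $4^{k+1}N>n$.

**Second bound.** Set
$$\varepsilon=\frac1n+\frac{\tau\log(8n)}{16},\qquad W=\lceil2\varepsilon n+8\log(8nQ)\rceil,$$
and suppose that $1+(k+1)W\le n$. Then $\varepsilon\le1/2$, so $\theta_t=1-\varepsilon$ is admissible.

As long as the model has followed the key exactly, its next token misses with probability at most $1/(8n)$. Thus $\mathcal G(c)=\{c\}$ satisfies condition 2.

Let $\mathcal F_i$ be generated by the first $1+iW$ signs. Prefixes shorter than $1+iW$ have $\mathcal F_i$-measurable answers. Any other prefix contains $W$ positions whose key is independent of $\mathcal F_{i-1}$. A nonzero answer requires fewer than $\varepsilon n/2\le W/4$ mismatches. By Hoeffding's inequality, this has conditional probability at most $e^{-W/8}\le\xi$, which gives condition 1. Finally, $\mathbb P(x=c\mid\mathcal F_k)\le2^{-W}\le\xi$ gives condition 3.

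An accurate sampler must therefore have $k+1>(n-1)/W$. Since $W\le(10+n\tau)\log(8nQ)$, the proof is complete. ∎
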